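\documentclass[10pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{A Short Proof that Max-Plus-Min Networks are Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the universality theorem of Fotopoulos and Maragos for Max-Plus-Min (MPM) networks. On a compact domain, these networks compute every continuous piecewise linear function exactly, and approximate continuously differentiable functions together with their gradients. We give a short proof from first principles. One lemma about a single unit supplies every layer of the network, and one explicit approximant gives convergence of both values and gradients. The number of active parameters stays within a factor of \(12\) of the maxout representation, in place of the original factor \(O(\log d)\) for input dimension \(d\).
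\end{abstract}

\section{Introduction}

Universality proofs for neural networks usually take affine functions for granted, since the first layer computes them. Morphological networks \citep{ritter1996} have no such layer. Their units take maxima and minima of shifted inputs, so even a linear function has to be constructed.

Earlier work has met this difficulty by restoring some multiplications. \citet{zhang2019} kept a full linear layer in front of the max-plus units and obtained universality along the lines of maxout networks \citep{goodfellow2013}. \citet{luo2021} showed that multipliers on the inputs suffice to approximate Lipschitz functions uniformly, although gradients need not converge. \citet{fotopoulos2025} introduced the \emph{Max-Plus-Min} (MPM) network, which has one multiplier per unit. Their main theorem states that on compact domains it i) represents continuous piecewise linear (PWL) functions exactly, with \(O(\log d)\) times as many active parameters as a representation by two maxout units, ii) is a universal approximator, and iii) is a first-order universal approximator.

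Their proof builds one affine function term by term, carrying the waiting terms through the layers, and then repeats the construction for parallel copies. The weights for scaling, carrying, adding, inserting intercepts and merging are verified separately, and norm bounds are tracked through the network. Universality is then imported from \citet{goodfellow2013}, who rely on the density of PWL functions and on a theorem of \citet{wang2004}. Convergence of gradients is stated as a consequence, without a separate argument.

\paragraph{Contributions.} We prove all three assertions using only elementary calculus and convexity.
\begin{itemize}[nosep]
\item We verify weights only once, for a single unit (Lemma~\ref{lem:unit}). The network has no carrying units and no intercept layer, and no estimate passes from one layer to the next.
\item We obtain both orders of approximation from one two-sided inequality (Lemma~\ref{lem:approx}). It requires no density theorem, smoothing, triangulation or structure theory of PWL functions.
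\item We reduce the overhead in active parameters from \(O(\log d)\) to a constant.
\end{itemize}

\section{Prerequisites}

Throughout, \(\D\subseteq\R^d\) is compact and non-empty, \(\|\cdot\|\) is the Euclidean norm, and \([K]=\{1,\ldots,K\}\). The symbols \(\vee\) and \(\wedge\) denote maximum and minimum.

\paragraph{Piecewise linear functions.}
A continuous \(f:\R^d\to\R\) is \emph{PWL} if there is a finite list of affine functions such that \(f\) agrees with one of them at each point. A \emph{maxout unit} is a maximum of finitely many affine functions. Negation turns a maximum into a minimum, so a \emph{difference of maxout units} with \(K\) terms can be written as
\begin{equation}\label{eq:maxout}
f(\x)=\max_{k\in P}\,(\mathbf a_k^\top\x+b_k)+\min_{k\in Q}\,(\mathbf a_k^\top\x+b_k),
\end{equation}
where the non-empty sets \(P,Q\) partition \([K]\). This representation has \((d+1)K\) parameters.

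\paragraph{Universal approximation.}
We write \(g\in C^1(\D)\) if \(g\) is continuously differentiable on a neighborhood of \(\D\). PWL functions have kinks, but their one-sided directional derivatives \(f'(\x;\mathbf v)\) exist everywhere.

\begin{definition}[Universal approximators]
A class \(\mathcal F\) is a \emph{universal approximator} on \(\D\) if each continuous \(g:\D\to\R\) is a uniform limit of functions \(f_n\in\mathcal F\). It is a \emph{first-order} universal approximator if, for \(g\in C^1(\D)\), one can also arrange that \(f_n'(\x;\mathbf v)\to\nabla g(\x)^\top\mathbf v\) uniformly over \(\x\in\D\) and \(\|\mathbf v\|=1\).
\end{definition}
In particular, \(\nabla f_n-\nabla g\) then tends to zero uniformly over the points of \(\D\) where it is defined.

\section{Max-Plus-Min networks}

We now recall the architecture and state the result. The proofs are in Appendices~\ref{app:maxout} and~\ref{app:mpm}.

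\paragraph{The architecture.}
An MPM unit has real weights \(w_1,\ldots,w_N\), biases \(w_0,m_0\) and a multiplier \(\alpha\). It maps inputs \(u_1,\ldots,u_N\) to
\begin{equation}\label{eq:unit}
\alpha\Big(\big(w_0\vee\max_{j\in[N]}(u_j+w_j)\big)+\big(m_0\wedge\min_{j\in[N]}(u_j+w_j)\big)\Big).
\end{equation}
An MPM network is a sequence of fully connected layers of such units, with \(\alpha\) fixed to \(1\) at the output. Following \citet{fotopoulos2025}, we call a weight or bias \emph{active} if its term attains the maximum or the minimum for some network input \(\x\in\D\). We count all hidden multipliers as active.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let \(\D\subseteq\R^d\) be compact.
\begin{enumerate}[label=\textup{\roman*)},nosep]
\item Every continuous PWL function \(f\) has a representation \eqref{eq:maxout}. For any such representation, with \(K\) terms, there is an MPM network equal to \(f\) on \(\D\) that has \(\lceil\log_2 d\rceil+2\) layers, width less than \(2dK\), and fewer than \(12dK\) active parameters.
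\item MPM networks are universal approximators on \(\D\).
\item MPM networks are first-order universal approximators on \(\D\).
\end{enumerate}
\end{restatable}

Both the network and the approximant come from the identity
\begin{equation}\label{eq:cancel}
\max_i\,(p_i+c)+\min_j\,(q_j-c)=\max_i p_i+\min_j q_j.
\end{equation}
When \(c\) is a large constant, it lets a unit send different inputs to its maximum and its minimum, although the two share their weights. When \(c\) is a multiple of \(\|\x\|^2\), it shows that a dilation by paraboloids plus an erosion by paraboloids, taken over finitely many points, has the form \eqref{eq:maxout}.

\paragraph{Relation to earlier constructions.}
The proof draws on the following ideas.
\begin{itemize}[nosep]
\item Shifting weights by a large constant, and aiming for the form \eqref{eq:maxout}, are due to \citet{fotopoulos2025}. They also point out that sums can be taken hierarchically. We treat the bias as one more input and put the intercepts in the output weights, which makes all units instances of one lemma. The factor \(\log d\) disappears once we count the halving layer sizes as a geometric series.
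\item Dilation and erosion by paraboloids are classical regularizations \citep{lasry1986}. \citet{siahkamari2020} add and subtract a quadratic to interpolate data by functions of the form \eqref{eq:maxout}. \citet[Section~5.3]{balazs2025} uses essentially our approximant for Lipschitz or smooth targets, and \citet{park2026} bound the Sobolev error of maxima of tangent planes for convex targets. Lemma~\ref{lem:approx} is a qualitative version that assumes only continuity of \(g\), or of \(\nabla g\).
\item The existence of \eqref{eq:maxout} for PWL functions is well known \citep{melzer1986,kripfganz1987,wang2004}; see \citet{brandenburg2025} for a comparison of constructions. We include a standard argument as Lemma~\ref{lem:pwl}. Parts ii) and iii) do not use it.
\end{itemize}

\section{Conclusion}

The universality of MPM networks follows from two uses of the cancellation \eqref{eq:cancel}. One makes a unit able to scale, to add, and to evaluate a difference of maxima. The other produces differences of maxout units that converge to a given function along with their derivatives. The resulting networks have logarithmic depth and, up to a constant, as many active parameters as the maxout representations they compute.

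\appendix

\section*{Organization of the appendix}
Appendix~\ref{app:maxout} concerns functions of the form \eqref{eq:maxout} and does not involve networks. Appendix~\ref{app:mpm} computes these functions with MPM networks and proves Theorem~\ref{thm:main}.

\section{Results on differences of maxout units}\label{app:maxout}

\begin{lemma}\label{lem:approx}
Differences of maxout units are universal approximators and first-order universal approximators on \(\D\).
\end{lemma}

\begin{proof}
For \(\z\in\D\), put \(T_\z(\x)=g(\z)+\nabla g(\z)^\top(\x-\z)\) if \(g\in C^1(\D)\), and \(T_\z(\x)=g(\z)\) if \(g\) is only continuous. Choose a finite \(S_n\subseteq\D\) that comes within \(n^{-2}\) of every point of \(\D\), and define
\[
f_n(\x)=\max_{\z\in S_n}\big(T_\z(\x)-n\|\x-\z\|^2\big)+\min_{\y\in S_n}n\|\x-\y\|^2 .
\]
The terms \(\mp n\|\x\|^2\) cancel by \eqref{eq:cancel}, so \(f_n\) has the form \eqref{eq:maxout}.

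Given \(\x\in\D\), let \(\z\) attain the maximum and \(\y\) the minimum. Write \(\rho=\|\x-\z\|\) and \(\sigma=\|\x-\y\|\), so that \(\sigma\le\rho\) and \(\sigma\le n^{-2}\). Since \(\y\) also competes in the maximum,
\begin{equation}\label{eq:sandwich}
T_\y(\x)\;\le\; f_n(\x)=T_\z(\x)-n(\rho^2-\sigma^2)\;\le\; T_\z(\x).
\end{equation}
All limits below are uniform in \(\x\) and in the choice of \(\z,\y\).

\emph{Values.} The function \(T\) is bounded on \(\D\times\D\), so \eqref{eq:sandwich} bounds \(n(\rho^2-\sigma^2)\) and forces \(\rho\to0\). As \(T\) is uniformly continuous there, both ends of \eqref{eq:sandwich} tend to \(T_\x(\x)=g(\x)\).

\emph{Derivatives.} Let \(g\in C^1(\D)\). By the mean value theorem and the uniform continuity of \(\nabla g\) near \(\D\), both ends of \eqref{eq:sandwich} lie within \(\varepsilon_n\rho\) of \(g(\x)\), for some positive \(\varepsilon_n\to0\). Hence
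\[
n\rho(\rho-\sigma)\le n(\rho^2-\sigma^2)\le2\varepsilon_n\rho,
\qquad\text{and so}\qquad
n\rho\le n\sigma+2\varepsilon_n\to0 .
\]
The sum of the two terms selected by \(\z,\y\) has gradient \(\nabla g(\z)+2n(\z-\y)\). This tends to \(\nabla g(\x)\), because \(\|\z-\y\|\le2\rho\). Finally, since \(f_n\) has the form \eqref{eq:maxout}, for each unit vector \(\mathbf v\) some pair \(\z,\y\) that is optimal at \(\x\) stays optimal at \(\x+t\mathbf v\) for all small \(t>0\). Thus \(f_n'(\x;\mathbf v)\to\nabla g(\x)^\top\mathbf v\) uniformly.
\end{proof}

\begin{lemma}\label{lem:pwl}
Every continuous PWL function is a difference of maxout units.
\end{lemma}

\begin{proof}
Let \(\ell_1,\ldots,\ell_p\) be the distinct affine pieces of \(f\), and consider the convex function \(h=\sum_{i<j}|\ell_i-\ell_j|\). Along any line, \(f\) has finitely many breakpoints. At each of them it passes from some \(\ell_i\) to some \(\ell_j\) with the same value there. If the slope of \(f\) changes by \(s\), then that of \(|\ell_i-\ell_j|\) increases by \(2|s|\). So \(f+h\) is convex as well.

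The hyperplanes \(\{\ell_i=\ell_j\}\) cut \(\R^d\) into finitely many open cells with dense union. On each cell \(h\) is affine, and by continuity so is \(f\). A convex function lies above any affine function with which it agrees on an open set. Therefore \(f+h\) and \(h\) are the maxima of their pieces on these cells, and \(f=(f+h)-h\).
\end{proof}

\section{MPM networks are universal approximators}\label{app:mpm}

All weights and biases of the network are supplied by the next lemma.

\begin{lemma}\label{lem:unit}
Let \(u_1,\ldots,u_N\) be bounded functions on \(\D\), and set \(u_0=0\). Let \(P,Q\subseteq\{0,\ldots,N\}\) be disjoint and non-empty, and let \(\alpha,b_0,\ldots,b_N\in\R\). Then one MPM unit with inputs \(u_1,\ldots,u_N\) and multiplier \(\alpha\) computes
\[
\alpha\Big(\max_{j\in P}\,(u_j+b_j)+\min_{j\in Q}\,(u_j+b_j)\Big)
\]
on \(\D\), with at most \(|P|+|Q|\) active weights and biases.
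\end{lemma}

\begin{proof}
Taking \(m_0=w_0\) turns \eqref{eq:unit} into \(\alpha\big(\max_j(u_j+w_j)+\min_j(u_j+w_j)\big)\), with \(j\) running from \(0\) to \(N\). Choose \(C\) with \(|u_j+b_j|<C\) on \(\D\) for all \(j\). Set \(w_j=b_j+2C\) on \(P\), \(w_j=b_j-2C\) on \(Q\), and \(w_j=b_j\) elsewhere. Then \(u_j+w_j\) is above \(C\) on \(P\), below \(-C\) on \(Q\), and in between elsewhere. So the maximum is attained only in \(P\) and the minimum only in \(Q\), and the shifts cancel by \eqref{eq:cancel}.
\end{proof}

With all \(b_j=0\), a unit can in particular compute a \emph{multiple} \(\alpha u_j\) (take \(P=\{j\}\), \(Q=\{0\}\)) or a \emph{sum} \(u_i+u_j\) with \(i\ne j\) (take \(P=\{i\}\), \(Q=\{j\}\), \(\alpha=1\)). Each costs three active parameters, counting the multiplier.

\maintheorem*

\begin{proof}
i) The representation exists by Lemma~\ref{lem:pwl}. Fix any representation \eqref{eq:maxout}, and let \(r=\lceil\log_2d\rceil\), so that \(d\le2^r<2d\). We obtain every unit from Lemma~\ref{lem:unit}, which applies because all inputs involved are linear functions on the compact set \(\D\).
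\begin{itemize}[nosep]
\item The first layer has \(K\) blocks of \(2^r\) units. Block \(k\) outputs the multiples \(a_{k1}x_1,\ldots,a_{kd}x_d\), padded with copies of \(0\cdot x_1\).
\item Each of the next \(r\) layers maps \((u_1,u_2,u_3,u_4,\ldots)\) to \((u_1+u_2,\,u_3+u_4,\ldots)\). This halves every block and preserves its sum, so we arrive at \((\mathbf a_1^\top\x,\ldots,\mathbf a_K^\top\x)\).
\item The output unit takes \(\alpha=1\) and the \(P,Q,b_k\) of \eqref{eq:maxout}, with \(b_0=0\). It returns \(f(\x)\).
\end{itemize}
The depth is \(r+2\) and the width is \(2^rK<2dK\). The number of active parameters is at most
\[
3K(2^r+2^{r-1}+\cdots+1)+K<6\cdot2^rK<12dK .
\]

ii), iii) Apply this construction to the approximants \(f_n\) of Lemma~\ref{lem:approx}, on a closed ball containing \(\D\) in its interior. The networks obtained have the same values and directional derivatives as \(f_n\) at every point of \(\D\).
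\end{proof}

\begin{remark}
The logarithmic depth is unavoidable when \(\D\) has non-empty interior. Take any MPM network with \(L\) layers and a ball in \(\D\). Going through the units in order, pass to smaller balls on which each maximum and each minimum is attained by one fixed term. On the last ball every unit is an affine function of at most two of its inputs, so the output depends on at most \(2^L\) coordinates. Representing \(x_1+\cdots+x_d\), or approximating it to first order, therefore requires \(L\ge\lceil\log_2d\rceil\).
\end{remark}

\end{document}
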